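# HOW MANY COMPONENTS OF A MIXTURE CAN A LINEAR INDEX RECOGNIZE?

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** An individual from a mixture of $M$ components in $\mathbf R^d$ is classified by a single linear combination of its characteristics. We determine, up to absolute constants, the probability of correct classification that the best combination guarantees when the components are log-concave and can be told apart in $\mathbf R^d$. For concentrations $p_1\ge\dots\ge p_M$ it is $\max_j p_j(1+d^{-1}\ln j)$. Thus one index always recognizes about $1+d^{-1}\ln M$ components, and for some Gaussian mixtures it recognizes no more. The lower bound is attained on average by an explicit random direction. For fixed $d$, the guaranteed number remains logarithmic in $M$ even if $d-1$ indices are used together.

*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 52A23.

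*Key words and phrases.* Bayes classifier, linear index, components of a mixture, log-concave density, Shtarkov integral.

## 1. INTRODUCTION

Let an individual belong to one of $M$ classes, and let $\xi\in\mathbf R^d$ be the vector of its characteristics. In applications $\xi$ is often replaced by one number, a linear index $S(b)=\langle b,\xi\rangle$. Sugakova [1] studies how to choose $b$ from a sample with varying concentrations. The benchmark for her classifier is $L^*(b^*)$, the least probability of error among all classifiers that use one index.

We ask how good this benchmark is. If the whole vector $\xi$ determines the class fairly reliably, what can be guaranteed for the best index? For arbitrary smooth densities, nothing better than guessing (Remark 3.1). We answer the question for log-concave densities, which include all Gaussian laws and all uniform laws on convex bodies.

The best index for two or three Gaussian components is studied in [2, 3]. Random projections of classes with separated means or disjoint convex supports are treated in [4, 5]. The closest results come from the theory of learning Gaussian mixtures. After a suitable normalization, a random direction keeps two distinct Gaussian components at a nonnegligible distance [6]. This fails for three components, and the algorithm in [7] gets around the failure by repeated clustering and rescaling. We know of no earlier result that says how many of $M$ components survive in the best single projection.

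We prove that this number has order $1+d^{-1}\ln M$ in the worst case. No restrictions are placed on the means or covariance matrices, and the constants do not depend on the dimension. The method is to count the orders of magnitude that an affine function of $\xi$ takes on the different components. If there are only $n$ of them, then a fraction $e^{-Cdn}$ of the components have comparable positions and shapes, and a volume bound applies. The volume bound uses the slicing theorem of Klartag and Lehec [8]. Conversely, our inequality implies that theorem (Remark 3.2).

## 2. SETTING OF THE PROBLEM

Let $d\ge2$. Component $k$ has density $h_k$, and $\eta_k$ denotes a random vector with this density. Its mean is $m_k$ and its covariance matrix is $\Sigma_k$. We number the components so that their concentrations for the individual being classified satisfy $p_1\ge\dots\ge p_M$.

For a unit vector $b$, let $u_k(b,x)$ be the density of $\langle b,\eta_k\rangle$. The Bayes errors $L^*(b)$ for the index $S(b)$ and $L_B$ for the whole vector are given by

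$$1-L^*(b)=\int_{-\infty}^{\infty}\max_k p_ku_k(b,x)\,dx,\qquad 1-L_B=\int_{\mathbf R^d}\max_k p_kh_k(x)\,dx .$$

The function $L^*$ is continuous, because rotations act continuously on $L^1(\mathbf R^d)$. Let $b^*$ be a point where it attains its minimum. Put

$$R(b)=\int_{-\infty}^{\infty}\max_k u_k(b,x)\,dx,\qquad R_B=\int_{\mathbf R^d}\max_k h_k(x)\,dx .$$

In coding theory these are called Shtarkov integrals [9]. The number $R(b)\ge1$ is the maximum, over classifiers based on $S(b)$, of the sum over $k$ of the probabilities that component $k$ is classified correctly. We regard it as the *number of components recognized by the index*. For equal concentrations, $1-L^*(b)=R(b)/M$.

For a subspace $V$ we define $R(V)$ in the same way from the orthogonal projections of the $\eta_k$ to $V$. This corresponds to using $\dim V$ indices together.

The answer will be expressed through

$$\Psi=\max_{1\le j\le M}p_j\Bigl(1+\frac{\ln j}{d}\Bigr).$$

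We also need the random direction

$$\beta=\frac{\Sigma_\kappa^{-1/2}\zeta}{|\Sigma_\kappa^{-1/2}\zeta|},$$

where $\kappa$ is uniform on $\{1,\dots,M\}$ and $\zeta$ is an independent standard Gaussian vector. In words, one standardizes a randomly chosen component and then takes a uniformly random direction.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Lebesgue measure is denoted by $\operatorname{mes}$.

## 3. MAIN RESULTS

We use two conditions.

(i) The densities $h_1,\dots,h_M$ are log-concave.

(ii) There are pairwise disjoint Borel sets $A_1,\dots,A_M\subset\mathbf R^d$ with $\mathsf P\{\eta_k\in A_k\}\ge1/4$ for all $k$.

**Theorem 3.1.** *Under conditions* (i) *and* (ii),

$$\mathsf E\,R(\beta)\ge c\Bigl(1+\frac{\ln M}{d}\Bigr),\tag{1}$$

*and for all concentrations*

$$1-L^*(b^*)\ge c\,\Psi.\tag{2}$$

**Theorem 3.2.** *For all $d\ge2$, $M$, $p_1,\dots,p_M$, and $\varepsilon>0$, there are centered Gaussian components such that some classifier based on $\xi$ recognizes each of them with probability at least $1-\varepsilon$, while*

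$$1-L^*(b^*)\le16\,\Psi .$$

**Corollary 3.1.** *Let the concentrations be equal. The infimum of $1-L^*(b^*)$ over all log-concave components with $L_B\le1/2$ lies between $c$ and $16$ times*

$$\frac1M\Bigl(1+\frac{\ln M}{d}\Bigr).$$

The next result does not assume that the components are separated.

**Theorem 3.3.** *Under condition* (i),

$$\max_bR(b)\ge c\Bigl(\frac{\ln R_B}{d}-\ln d\Bigr).$$

By Theorem 3.2, this is the correct order when $R_B\ge d^{2d}$. The last theorem shows that adding indices does not remove the logarithm until they span the whole space.

**Theorem 3.4.** *For all $d\ge2$, $M$, and $\varepsilon>0$, there are centered Gaussian components such that some classifier based on $\xi$ recognizes each of them with probability at least $1-\varepsilon$, while*

$$R(V)\le1+r\lceil\log_2M\rceil+\varepsilon$$

*for every subspace $V$ of every dimension $1\le r\le d-1$.*

The lower bounds rest on four lemmas, for which we need some notation. Put $D=d+1$. For $a=(b,t)\in\mathbf R^d\times\mathbf R$ define the Euclidean norms

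$$\|a\|_k^2=\mathsf E(\langle b,\eta_k\rangle+t)^2=a^{\mathsf T}Q_ka,\qquad Q_k=\begin{pmatrix}\Sigma_k+m_km_k^{\mathsf T}&m_k\\ m_k^{\mathsf T}&1\end{pmatrix}.$$

Then $\det Q_k=\det\Sigma_k$, and the upper left block of $Q_k^{-1}$ is $\Sigma_k^{-1}$. Let $\nu_k$ be the Gaussian probability measure on $\mathbf R^D$ with density

$$\varphi_k(a)=\lambda_k\exp(-D\|a\|_k^2/2).$$

If $(b,t)$ has law $\nu_k$, then $b/|b|$ has the law of $\beta$ given $\kappa=k$. Define $\rho(k,l)>0$ by

$$\rho(k,l)^2=\int\|a\|_l^2\,\nu_k(da)=\frac{\operatorname{tr}(Q_lQ_k^{-1})}{D}=\frac{1+\mathsf E|\Sigma_k^{-1/2}(\eta_l-m_k)|^2}{D}.\tag{3}$$

Note that $\rho(k,k)=1$. We call a set $J$ of components *$T$-comparable* if $\rho(k,l)\le T$ for all $k,l\in J$. For such a set, the inequality between the arithmetic and geometric means, applied to the eigenvalues of $Q_kQ_l^{-1}$, gives

$$\det\Sigma_k\le T^{2D}\det\Sigma_l,\qquad k,l\in J.\tag{4}$$

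For $a\ne0$ and $J\subset\{1,\dots,M\}$, let $n_J(a)$ be the greatest length $n$ of a chain $k_1,\dots,k_n\in J$ with

$$\|a\|_{k_{i+1}}\ge2\|a\|_{k_i},\qquad 1\le i<n .$$

We put $n_\varnothing=0$ and write $n(a)$ when $J$ consists of all components.

We use the following standard facts [10, Section 5]. Projections of log-concave laws are log-concave. If $Y$ has a log-concave density $f$ on the line and variance $\sigma^2$, then

$$\sup f\le1/\sigma,\qquad \mathsf P\{Y-\mathsf EY\ge t\sigma\}\le e^{1-t}.\tag{5}$$

**Lemma 3.1.** *Let* (i) *hold. If $a=(b,t)$ and $b\neq0$, then $n(a)\le24\,R(b/|b|)$.*

*Proof of Lemma 3.1.* We may take $|b|=1$. Put $Y=\langle b,\eta_k\rangle+t$ and $s=\|a\|_k$, and let $\sigma^2$ be the variance of $Y$.

If $\sigma\ge s/8$, then $\mathsf P\{|Y|\le s/64\}\le1/4$ by (5). If $\sigma<s/8$, then $|\mathsf EY|\ge s\sqrt{63/64}$. In this case $|Y|\le s/64$ implies $|Y-\mathsf EY|\ge s/2$, which has probability at most $1/16$. Also $\mathsf P\{|Y|>64s\}\le2^{-12}$. Hence in both cases

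$$\mathsf P\{s/64<|Y|\le64s\}\ge1/2 .$$

From a chain of length $n(a)$, keep the members $k_1,k_{13},k_{25},\dots$ Their intervals $(\|a\|_k/64,\,64\|a\|_k]$ are disjoint, and there are at least $n(a)/12$ of them. Each contributes at least $1/2$ to $R(b)$. $\square$

The next lemma is proved by repeatedly discarding the largest norms and rescaling the remaining ones. This is in the spirit of the recursion in [7].

**Lemma 3.2.** *For every $J\subset\{1,\dots,M\}$ and every integer $n\ge0$,*

$$\int_{\{n_J(a)\le n\}}\max_{k\in J}\varphi_k(a)\,da\le272^{Dn},$$

*where the maximum over the empty set is zero.*

*Proof of Lemma 3.2.* We use induction on $n$. The integral vanishes if $n=0$ or $J=\varnothing$. Otherwise consider the norm $\|a\|_J=\max_{k\in J}\|a\|_k$. By the usual comparison of volumes, its unit sphere has a $1/8$-net of at most $17^D$ points in this norm. For a point $z$ of the net put

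$$K_z=\Bigl\{a\ne0:\ \Bigl\|\frac{a}{\|a\|_J}-z\Bigr\|_J\le\frac18\Bigr\},\qquad J_z=\Bigl\{k\in J:\ \|z\|_k\le\frac14\Bigr\}.$$

The cones $K_z$ cover $\mathbf R^D\setminus\{0\}$. For $a\in K_z$ the triangle inequality gives

$$\|a\|_k\le\tfrac38\|a\|_J\quad(k\in J_z),\qquad \|a\|_k\ge\tfrac18\|a\|_J\quad(k\in J\setminus J_z).\tag{6}$$

By the first inequality in (6), any chain in $J_z$ can be extended by an index at which $\|a\|_J$ is attained. So $n_{J_z}\le n_J-1$ on $K_z$. By induction, the integral of $\max_{k\in J_z}\varphi_k$ over $K_z\cap\{n_J\le n\}$ is at most $272^{D(n-1)}$.

Let $l\in J$ have the largest constant $\lambda_l$. By the second inequality in (6), for $a\in K_z$ and $k\in J\setminus J_z$,

$$\varphi_k(a)\le\lambda_l\exp(-D\|a\|_J^2/128)\le\varphi_l(a/8).$$

The last function has integral $8^D$. Summing over $z$, we obtain the bound $17^D(8^D+272^{D(n-1)})\le272^{Dn}$. $\square$

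**Lemma 3.3.** *Let $n\ge1$ be an integer, $T=32^{1024n}$, and*

$$B_k=\{a:\ \|a\|_l\le2\ \text{for some } l \text{ with }\rho(k,l)>T\}.$$

*If $\int n(a)\,\nu_k(da)\le n$, then $\nu_k(B_k)\le1/4$.*

*Proof of Lemma 3.3.* The idea is that random perturbations of a point of $B_k$ produce every order of magnitude up to $T$. The size of the perturbation must depend on the point, so we use the maximal inequality of Stein and Rota.

**Theorem 3.5** ([11, 12])**.** *Let $g$ have a centered Gaussian law $\nu$, and put $P_\tau f(a)=\mathsf Ef(\sqrt{1-\tau^2}\,a+\tau g)$. For every finite set $\Theta\subset(0,1)$ and every $f\in L^2(\nu)$,*

$$\int\max_{\tau\in\Theta}|P_\tau f|^2\,d\nu\le4\int f^2\,d\nu .$$

To see the constant, take a Brownian motion $W$ such that $W_1$ has law $\nu$. For $u=\sqrt{1-\tau^2}$ we have $P_\tau f(W_1)=\mathsf E[\,\mathsf E[f(W_1)\mid W_u]\mid W_1]$, so the inequalities of Jensen and Doob apply.

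We use this theorem with $\nu=\nu_k$. For $s=32^j$, $j=1,\dots,1024n$, put

$$F_s=\{a:\ s/4\le\|a\|_l\le4s\ \text{for some } l\}.$$

Let $a\in B_k$, and choose $l$ as in the definition of $B_k$. The variable $Z=\|g\|_l^2/\rho(k,l)^2$ is a convex combination of squares of standard Gaussian variables. Thus $\mathsf EZ=1$ and $\mathsf EZ^2\le3$. The Paley–Zygmund and Markov inequalities give

$$\mathsf P\{1/4\le Z\le9\}\ge\frac3{16}-\frac1{27}>\frac18 .$$

Take $\tau=s/\rho(k,l)<1$. On the above event,

$$\frac s4\le\frac s2-2\le\bigl\|\sqrt{1-\tau^2}\,a+\tau g\bigr\|_l\le3s+2\le4s .$$

So $P_\tau\mathbf 1_{F_s}(a)\ge1/8$. Only finitely many values of $\tau$ occur, and Theorem 3.5 yields

$$\nu_k(B_k)\le256\,\nu_k(F_s).\tag{7}$$

Numbers taken from different intervals $[s/4,4s]$ differ by a factor of at least $2$. Hence $\sum_s\mathbf 1_{F_s}(a)\le n(a)$. Summing (7) over $s$, we get $1024n\,\nu_k(B_k)\le256n$. $\square$

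**Lemma 3.4.** *Let $n$ and $T$ be as in Lemma 3.3, and let $\int n(a)\,\nu_k(da)\le n$ for all $k$ in a set $I$. For any weights $w_k\ge0$ there is a $T$-comparable set $J\subset I$ such that*

$$\sum_{k\in I}w_k\le4\cdot272^{4Dn}\sum_{k\in J}w_k .$$

*Proof of Lemma 3.4.* For $k\in I$ put

$$G_k=\{a\neq 0:\ \|a\|_k\le2,\ n(a)\le4n\}\setminus B_k .$$

Markov's inequality, used twice, and Lemma 3.3 give $\nu_k(G_k)\ge1/4$.

If $a\in G_k\cap G_l$, then $\|a\|_l\le2$ and $a\notin B_k$, so $\rho(k,l)\le T$. Thus the set $\{k\in I: a\in G_k\}$ is $T$-comparable for every $a$. Let $w^*$ be the largest weight of a $T$-comparable subset of $I$. By Lemma 3.2,

$$\frac14\sum_{k\in I}w_k\le\int\sum_{k\in I:\,a\in G_k}w_k\varphi_k(a)\,da\le w^*\int_{\{n(a)\le4n\}}\max_k\varphi_k(a)\,da\le272^{4Dn}w^*.\qquad\square$$

To bound the size of a comparable set we need the slicing theorem.

**Theorem 3.6** ([8])**.** *Every log-concave density $h$ on $\mathbf R^d$ with covariance matrix $\Sigma$ satisfies $\sup h\le C^d(\det\Sigma)^{-1/2}$.*

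Formulas (5) and (6) of [8] give this bound for the value of $h$ at its mean. The supremum exceeds that value by a factor of at most $e^d$ [13].

*Proof of Theorem 3.1.* Put $n=\lceil48\,\mathsf ER(\beta)\rceil$ and $T=32^{1024n}$. By Lemma 3.1,

$$\frac1M\sum_{k=1}^M\int n(a)\,\nu_k(da)\le24\,\mathsf ER(\beta)\le\frac n2 .$$

So at least $M/2$ components satisfy the assumption of Lemma 3.4. Taking $w_k=1$, we find a $T$-comparable set $J$ with

$$M\le8\cdot272^{4Dn}|J|.\tag{8}$$

Fix $k\in J$ and consider the ellipsoid

$$U=\{x:\ |\Sigma_k^{-1/2}(x-m_k)|^2\le8DT^2\}.$$

The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $\operatorname{mes}U\le(CT)^d(\det\Sigma_k)^{1/2}$. By (3) and Markov's inequality, $\mathsf P\{\eta_l\notin U\}\le1/8$ for $l\in J$. Condition (ii), Theorem 3.6, and (4) now give

$$\frac{|J|}8\le\sum_{l\in J}\int_{A_l\cap U}h_l\,dx\le\operatorname{mes}U\cdot\max_{l\in J}\sup h_l\le C^dT^{2D}.$$

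Together with (8), this shows that $\ln M\le Cdn$. Since $\mathsf ER(\beta)\ge1$, we have $n\le49\,\mathsf ER(\beta)$, and (1) follows.

For every $j$ and $b$,

$$1-L^*(b)\ge p_j\int\max_{k\le j}u_k(b,x)\,dx .$$

The first $j$ components satisfy (i) and (ii). Applying (1) to them proves (2). $\square$

*Proof of Theorem 3.2.* For unit vectors put $\Delta(v,v')=(1-\langle v,v'\rangle^2)^{1/2}$. This is a metric on the set of lines through the origin. The uniform measure of a ball of radius $s\le1$ is proportional to $\int_0^sx^{d-2}(1-x^2)^{-1/2}dx$, and its ratio to $s^{d-1}$ is nondecreasing in $s$. Hence, for $\delta\le\alpha\le1$, a maximal $\delta$-separated subset of a ball of radius $\alpha$ has at least $(\alpha/\delta)^{d-1}$ points.

Divide the components into the groups

$$I_0=\{k:\ln k\le d\},\qquad I_i=\{k:\ 2^{i-1}d<\ln k\le2^id\},\quad i\ge1 .$$

Then $p_k\le2^{1-i}\Psi$ for $k\in I_i$, and $|I_i|\le\exp(2^{i+1}(d-1))$.

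For the nonempty groups choose unit vectors $z_i$ at mutual distances at least $4\alpha$, where $\alpha>0$ is small. Put $\delta_i=\alpha\exp(-2^{i+1})$. By the first paragraph, we can choose $\delta_i$-separated unit vectors $v_k$, $k\in I_i$, within distance $\alpha$ of $z_i$. Let $\eta_k$ be centered Gaussian with

$$\Sigma_k=(1+\theta^2)\,\mathrm{Id}-v_kv_k^{\mathsf T},\qquad\theta>0.\tag{9}$$

The variance of $\langle b,\eta_k\rangle$ is $\Delta(b,v_k)^2+\theta^2$. In particular, the classifier $\arg\min_k|\langle v_k,\xi\rangle|$ recognizes each component with probability tending to $1$ as $\theta\to0$. Fix $\theta$ so that these probabilities are at least $1-\varepsilon$.

Consider the centered normal densities with standard deviations in $[s_0,s_1]$. Their upper envelope equals $(2\pi e)^{-1/2}|x|^{-1}$ for $s_0\le|x|\le s_1$, and elsewhere it equals one of the two extreme densities. Its integral is therefore

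$$1+\sqrt{\frac2{\pi e}}\,\ln\frac{s_1}{s_0}\le1+\frac12\ln\frac{s_1}{s_0}.\tag{10}$$

Fix $b$ and put $R_i=\int\max_{k\in I_i}u_k(b,x)\,dx$. Adding $\theta^2$ to the variances only decreases the ratio of the largest to the smallest. There are two cases.

If $\Delta(b,z_i)\ge2\alpha$, the numbers $\Delta(b,v_k)$, $k\in I_i$, differ by a factor of at most $3$. So $R_i\le2$ by (10).

The inequality $\Delta(b,z_i)<2\alpha$ holds for at most one $i$. In that group, all but at most one of the numbers $\Delta(b,v_k)$ lie in $[\delta_i/2,3\alpha]$. So

$$R_i\le2+\tfrac12(\ln6+2^{i+1})\le2^{i+2}.$$

Consequently $1-L^*(b)\le\sum_i2^{1-i}\Psi R_i\le8\Psi+8\Psi$. $\square$

*Proof of Corollary 3.1.* If $L_B\le1/2$, the Bayes classifier recognizes at least $M/3$ components with probability at least $1/4$ each. Apply (1) to these components. The upper bound is Theorem 3.2 with $\varepsilon=1/2$. $\square$

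*Proof of Theorem 3.3.* We first derive the standard pointwise bound

$$h(x)\le C^de^{-|x|}\tag{11}$$

for the log-concave density $h$ of a vector $\eta$ with zero mean and identity covariance. Let $x\ne0$, $v=x/|x|$, and $H=\{y:\langle v,y\rangle\ge-2\}$. Then $\int_Hh\ge3/4$. By (5) and log-concavity,

$$e^{2-|x|/2}\ge\mathsf P\Bigl\{\langle v,\eta\rangle\ge\frac{|x|}2-1\Bigr\}=2^{-d}\int_Hh\Bigl(\frac{x+y}2\Bigr)dy\ge\frac34\,2^{-d}\Bigl(\frac{h(x)}{\sup h}\Bigr)^{1/2}.$$

Theorem 3.6 now gives (11).

Put $n=\lceil24\max_bR(b)\rceil$ and $T=32^{1024n}$. Let $w_k$ be the integral of $h_k$ over the set where $k$ is the first index maximizing $h_k(x)$. Then $\sum_kw_k=R_B$. Lemmas 3.1 and 3.4 provide a $T$-comparable set $J$ with

$$R_B\le4\cdot272^{4Dn}\int\max_{l\in J}h_l(x)\,dx .$$

Fix $k\in J$. After an affine change of variables, $m_k=0$ and $\Sigma_k=\mathrm{Id}$. By (3), $|m_l|^2+\operatorname{tr}\Sigma_l\le DT^2$ for $l\in J$. Hence (4) and (11) imply

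$$h_l(x)\le C^dT^D\exp\Bigl(1-\frac{|x|}{T\sqrt D}\Bigr),\qquad l\in J .$$

Since $\int_{\mathbf R^d}e^{-|x|}dx\le(C\sqrt d)^d$, the right-hand side has integral at most $(Cd)^dT^{2D}$. Thus $R_B\le d^de^{Cdn}$, where $n\le25\max_bR(b)$. $\square$

*Proof of Theorem 3.4.* Components can be discarded, so we may assume $M=2^m$. Let $u(V,v,\theta)$ be the density of the projection to $V$ of the Gaussian law (9) with $v_k=v$. The smallest eigenvalue of its covariance matrix is $\theta^2+\operatorname{dist}(v,V)^2$.

We construct unit vectors $v_\omega$ indexed by binary words $\omega$ of length $j=0,\dots,m$. At each level they will be in general position, meaning that any $d$ or fewer of them are linearly independent. The vector at level $0$ is arbitrary.

Suppose level $j$ has been constructed. By compactness there is $\gamma_j>0$ such that every subspace of dimension $r<d$ is at distance less than $\gamma_j$ from at most $r$ vectors of this level. By uniform continuity there is $\delta_j>0$ such that

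$$\|u(V,v,\theta)-u(V,v_\omega,0)\|_{L^1}\le\varepsilon/M\tag{12}$$

whenever $\omega$ has length $j$, $\operatorname{dist}(v_\omega,V)\ge\gamma_j$, $|v-v_\omega|<\delta_j$, and $0\le\theta<\delta_j$. Choose the vectors of level $j+1$ in general position, each at distance less than $\delta_i$ from its ancestor of level $i$ for all $i\le j$. This is possible because these conditions are open and the parent satisfies them.

The components are the laws (9) for the $2^m$ vectors of the last level. We take $0<\theta<\min_j\delta_j$ so small that each component is recognized with probability at least $1-\varepsilon$, as in the proof of Theorem 3.2.

Fix $V$ with $\dim V=r<d$. Call a word $\omega$ of length $j$ *near* if $\operatorname{dist}(v_\omega,V)<\gamma_j$. Starting from the empty word, replace a near word of length less than $m$ by its two children for as long as possible. There are at most $r$ replacements at each level. So we end with at most $1+rm$ words, and their descendants at the last level partition the components into groups.

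Each final word either has length $m$ or is not near. In the first case its group contributes at most $1$ to $R(V)$. In the second case a group of size $q$ contributes at most $1+q\varepsilon/M$, by (12). Summing over the groups gives $R(V)\le1+rm+\varepsilon$. $\square$

**Remark 3.1.** Condition (i) cannot be replaced by smoothness. Multiply each Gaussian vector (9) by $e^X$, where $X$ is independent of it and uniform on $[0,\ell]$. The new densities are smooth and have bounded derivatives. The classifier $\arg\min_k|\langle v_k,\xi\rangle|$ performs exactly as before. However, in every direction the total variation distance between any two projected components is at most $\ell^{-1}\ln(\sqrt{1+\theta^2}/\theta)$. Hence $\max_bR(b)\to1$ and $1-L^*(b^*)\to p_1$ as $\ell\to\infty$.

**Remark 3.2.** Inequality (1) implies the slicing theorem for convex bodies. Let $\eta$ be uniform on a convex body $K$ of volume $\Lambda^{-d}$, with zero mean and identity covariance. We show that $\Lambda\le C$.

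By (5), each coordinate of $\eta$ is less than $1/8$ in absolute value with probability at most $1/4$. So at least half of the volume of $K$ lies in $\Omega=\{|x|^2\ge d/128\}$. Since $K$ is convex and contains $0$, a random rotation of $K$ covers a given point $x\in\Omega$ with probability at most

$$\frac{\operatorname{mes}K}{\operatorname{mes}\{y:|y|\le|x|\}}\le(C/\Lambda)^d .$$

With this constant $C$, take $\lfloor(\Lambda/C)^d/8\rfloor$ independent rotations of $K$. For each of them, the expected share of its volume that lies in $\Omega$ and is covered by the others is at most $1/8$. In some realization this share is at most $1/4$ for at least half of the bodies, and the uniform laws on those bodies satisfy (ii). All their projections have zero mean and unit variance, so $R(b)\le C$ by the one-dimensional case of (11), which needs only (5). Now (1) gives $\Lambda\le C$.

## 4. CONCLUDING REMARKS

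For log-concave components that can be told apart, we have found the guaranteed probability of correct classification by the best linear index, up to absolute constants, for every dimension and every vector of concentrations. The upper bound applies to the classifier of [1] at every sample size, since that classifier uses one index. The lower bound is reached in the limit by any procedure whose error converges to $L^*(b^*)$. The random direction that achieves it depends only on covariance matrices of the components.

We have not tried to optimize the constants. For $r$ indices with $1<r<d$, Theorems 3.1 and 3.4 give the order $\ln M$ when $d$ is fixed, but they do not determine the joint dependence on $r$ and $d$.
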